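\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Err}{Err}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Communication complexity of asynchronous Bregman optimization]{The Exact Communication Complexity of Asynchronous Bregman Optimization}
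\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bregman proximal methods minimize sums of convex functions without Lipschitz gradients, and they can be distributed over machines that answer with arbitrary delays. However, a machine that owns a function can do much more than evaluate its gradient, so oracle lower bounds do not tell us how good these methods are.
In this paper, we determine the best accuracy that \emph{any} communication protocol can guarantee. For every schedule of exchanges, the dimension-free minimax error is exactly $LR/N$, where $L$ is the relative smoothness constant, $R$ is the initial Bregman distance, and $N$ is given by an explicit recursion on the delays. The upper bound uses one vector per answer. The lower bound holds for the Boltzmann--Shannon entropy, against randomized protocols with unlimited local computation and exponentially long messages. For centralized schedules, it persists in polynomial dimension up to a factor logarithmic in the number of workers.
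\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context: workers are not oracles}

Consider $M\ge2$ workers that cooperate to solve
\begin{equation}\label{eq:pb}\tag{$\mathcal P$}
\min_{x\in\X}\ F(x):=\frac1M\sum_{i=1}^M f_i(x)+g(x).
\end{equation}
Only worker $i$ knows the convex function $f_i$, while $\X\subseteq\R^n$ and $g$ are known to all. In Kullback--Leibler regression and related inverse problems, $\nabla f_i$ is not Lipschitz continuous, but $Lh-f_i$ is convex for a suitable kernel $h$ \cite{BBT,LFN}. Building on the Euclidean method of \cite{MIM}, Chraibi, Iutzeler, Malick and Rogozin \cite{CIMR} designed an asynchronous Bregman proximal-gradient algorithm for this setting. They proved its convergence under unbounded delays when the minimizer is unique, and left rates open.

Such an algorithm is meant to make the most of slow and irregular exchanges. The underlying question is therefore: \emph{given the exchanges that the system allows, what accuracy can be guaranteed, by any method whatsoever?} Between two exchanges, a worker may solve subproblems exactly or compute any summary of its data. Its message need not be a gradient.

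The known lower bounds for relative smoothness exclude these possibilities. Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB} showed that the rate $1/T$ is optimal for Bregman first-order methods with $T$ oracle calls, using a kernel built together with the objective. Aguirre and Ostrovskii \cite{AO} obtained $\Omega(L/T)$ for the entropy on the simplex and deterministic first-order methods, a factor $\log n$ below the upper bound. In the Euclidean distributed setting, Woodworth et al.\ \cite{WWSMS} treat general dependency graphs with gradient or proximal oracles. Arjevani and Shamir \cite{AS} allow unlimited local computation under a span assumption, and ask for multi-round lower bounds free of such assumptions.

\subsection{Optimal accuracy on every schedule}

We answer the question above for relatively smooth problems, with the exact constant. To each schedule of exchanges we attach a number $N$, its \emph{clock}, defined by the recursion \eqref{eq:clock}. Let $R$ bound the Bregman distance $D_h(x^\star,x^0)$ between the solutions and the starting point.
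\begin{itemize}
\item A variant of the algorithm of \cite{CIMR}, in which workers solve a local problem, has error at most $LR/N$. It works for any kernel and needs no knowledge of the delays (Theorem~\ref{th:upper}).
\item No protocol guarantees $(1-\varepsilon)LR/N$ in all dimensions, even for the entropy kernel, with randomization, unlimited computation and messages of $e^{o(n)}$ bits (Theorem~\ref{th:exact}, our main result).
\item The exact constant is obtained in dimension exponential in the length of the schedule. For centralized schedules in polynomial dimension, the optimal error on the simplex is $L\log n/N$ up to a factor $O(\log M)$ (Theorem~\ref{th:poly}).
\end{itemize}
Two consequences follow. First, the best iterate of the algorithm of \cite{CIMR} is optimal among all protocols up to a factor $1+3/\sqrt M$, whatever the delays. Second, on any network with fixed latencies, the optimal error at time $T$ is asymptotically $\bar dLR/T$, where $\bar d$ is the \emph{mean} latency between workers.

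Our algorithm aggregates majorants as in MISO \cite{Mairal,LTAP}; it is a Bregman counterpart, with exact local solves, of the repeated local steps of \cite{MIM}. For the lower bounds, the function of each worker encodes a large tree of scenarios, of which only one is common to all workers. This adapts pointer chasing and round elimination \cite{NW,MNSW}; the latter was applied to planar convex sets in \cite{KLMY}. We also use an information inequality from parallel repetition \cite{Raz}, posterior means as in agreement protocols \cite{Aaronson}, and right Bregman envelopes \cite{BDL} as in \cite{AO}. The new ingredients are a planting of the scenarios that follows an arbitrary schedule, and a reduction that loses nothing in the leading constant.

Section~\ref{sec:recalls} defines schedules, protocols and the clock. Section~\ref{sec:algo} presents the algorithm, which is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:illu} applies them to concrete systems.

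\section{Notation on schedules and protocols}\label{sec:recalls}

\subsection{From delays to protocols}

A \emph{job} is a local computation that ends with an answer. A \emph{schedule} consists of jobs $k=1,\dots,K$, with $K\ge1$. Job $k$ is run by worker $i(k)$, and its \emph{past} $S_k\subseteq\{1,\dots,k-1\}$ is the set of jobs whose answers it may use. We require that $S_k$ contains the earlier jobs of worker $i(k)$, and that $S_l\subseteq S_k$ whenever $l\in S_k$.

We write $\bar S_k=S_k\cup\{k\}$. A set $S$ of jobs is \emph{closed} if it contains the past of each of its elements. We denote by $\ell_j(S)$ the last job of worker $j$ in $S$, with $\ell_j(S)=0$ if there is none. Finally, $k^-=\ell_{i(k)}(S_k)$ is the previous job of worker $i(k)$.

A schedule is \emph{centralized} if $S_k=\{1,\dots,s(k)\}$ with $k^-\le s(k)<k$. This means that a central machine launches job $k$ after receiving $s(k)$ answers. In \cite{CIMR}, a worker is relaunched as soon as it answers, so that $s(k)=k^-$.

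\begin{definition}[Protocol]
The \emph{public data} are the schedule, $h$, $L$, $R$, $g$, the point $x^0$, all the values $f_j(x^0)$ and $\nabla f_j(x^0)$, and a random seed. In a \emph{$b$-bit protocol}, $b\ge1$, the answer $Y_k\in\{0,1\}^b$ of job $k$ is an arbitrary function of the public data, of $f_{i(k)}$, and of $(Y_l)_{l\in S_k}$. The output $\hat x$ is an arbitrary function of the public data and of all the answers. These functions are measurable in the seed.
\end{definition}

Thus the initial gradients are free, and so is the forwarding of answers. In particular, the messages of a central machine are unrestricted. Some bound on $b$ is necessary, since otherwise the workers could send their functions.

\subsection{The clock of a schedule}

Set $\nu_0=0$. The \emph{level} of job $k$ and the \emph{clock} of a closed set $S$ are
\begin{equation}\label{eq:clock}
\nu_k=\frac1{M-1}\Big(M+\sum_{j\ne i(k)}\nu_{\ell_j(S_k)}\Big),
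\qquad
N(S)=1+\frac1M\sum_{j=1}^M\nu_{\ell_j(S)}.
\end{equation}
We write $N_k=N(\{1,\dots,k\})$ and $N=N_K$.

\begin{lemma}[Increments]\label{lem:clock}
Let $a_k=(\nu_k-\nu_{k^-})/M$. Then $0\le a_k\le2$ and $\nu_k=N(\bar S_k)$. For every closed set $S$,
\begin{equation}\label{eq:balance}
N(S)=1+\sum_{k\in S}a_k,\qquad \sum_{j=1}^M\big(N(S)-\nu_{\ell_j(S)}\big)=M,
\end{equation}
and the terms of the last sum are nonnegative.
\end{lemma}

\begin{proof}
Pasts increase along the jobs of a worker. By induction on $k$, levels are therefore nondecreasing along these jobs, so $a_k\ge0$. The first identity in \eqref{eq:balance} is a telescoping sum for each worker, and the second is the definition of $N(S)$. From \eqref{eq:clock} we get $MN(\bar S_k)=\nu_k+(M-1)\nu_k$. Hence $\nu_k=N(\bar S_k)\le N(S)$ for $k\in S$. Finally, $\nu_k=N(S_k)+a_k$ gives $(M-1)a_k=N(S_k)-\nu_{k^-}\le M$.
\end{proof}

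\section{Asynchronous Bregman algorithm with local minimization}\label{sec:algo}

\subsection{Assumptions}

We keep the conditions of \cite{CIMR} on the functions, without requiring a unique solution.

\begin{asm}[On the problem]\label{asm}
The set $\X$ is closed and convex with nonempty interior, and $h$ is a Legendre function with domain $\X$. The function $g$ is proper, convex and lower semi-continuous (lsc), and $\dom g$ meets $\interior\X$. Each $f_i\colon\X\to\R$ is convex and lsc. On $\interior\X$, it is differentiable and $Lh-f_i$ is convex, with $L>0$. The solution set of \eqref{eq:pb} is nonempty and compact, and $x^0\in\interior\X$.
\end{asm}

As usual, $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. Our lower bounds use only the following subclass.

\begin{example}[Entropic problems]\label{ex:ent}
Take $\X=\R^n_+$ and $h(x)=\sum_jx_j\log x_j$. Then $D_h$ is the divergence
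\[
\KL(x,y)=\sum_j\big(x_j\log(x_j/y_j)-x_j+y_j\big),
\]
which extends to a jointly convex lsc function on $\R_+^n\times\R^n_+$. We call a problem \emph{entropic} if it satisfies Assumption~\ref{asm} with this kernel, $x^0=\one/n$, and $g$ is a linear function plus the indicator of the unit simplex $\Delta$. For a given schedule and $L$, we set
\[
\Err(n,b,R)=\inf_{b\text{-bit protocols}}\ \sup\ \E\big[F(\hat x)-\min F\big],
\]
where the supremum runs over the entropic problems whose solutions all satisfy $D_h(x^\star,x^0)\le R$. This restriction is void for $R=\log n$.\hfill$\blacktriangleleft$
\end{example}

\subsection{Algorithm \& implementation}

Suppose that worker $i$ holds a point $x^k\in\interior\X$, and let $A_i^k$ be the affine function tangent to $f_i-Lh$ at $x^k$. Then, with $\eta=0$,
\begin{equation}\label{eq:major}
f_i(x)\ \le\ Lh(x)+A_i^k(x)\ \le\ f_i(x)+LD_h(x,x^k)+\eta\qquad\text{for all }x\in\X\cap\dom g.
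\end{equation}
The first inequality is the convexity of $Lh-f_i$, extended to the boundary by continuity along segments. The second is the convexity of $f_i$. The functions $A_i^0$, tangent at $x^0$, are public. To account for rounding, we allow any affine answer that satisfies \eqref{eq:major} with a fixed tolerance $\eta\ge0$.

\begin{algo}\label{alg}
In job $k$, worker $i=i(k)$ proceeds as follows.
\begin{enumerate}
\item It receives $\bar A^k=\sum_{j\ne i}A_j^{\ell_j(S_k)}$.
\item It computes the minimizer $x^k$ over $\X$ of $\Psi_k=g+\frac1M\big(f_i+(M-1)Lh+\bar A^k\big)$.
\item It answers $A_i^k$.
\end{enumerate}
Define the models
\[
\Phi_k=g+Lh+\frac1M\big(\bar A^k+A_{i(k)}^k\big)\quad(1\le k\le K),\qquad
\Phi_{K+1}=g+Lh+\frac1M\sum_jA_j^{\ell_j(\{1,\dots,K\})}.
\]
The output $\hat x$ minimizes a model whose minimal value is the smallest.
\end{algo}

In a centralized system, the central machine sends $\bar A^k$, receives $A^k_i$, and keeps the best model so far. Each message is then one affine function.

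\section{Analysis of the algorithm}\label{sec:analysis}

\subsection{Well-posedness and rate}

We start with a form of the classical three-point inequality \cite{CT}.

\begin{lemma}[Well-posedness]\label{lem:three}
Let Assumption~\ref{asm} hold. Let $\Psi=\psi+\alpha h$, where $\alpha>0$ and $\psi$ is proper, convex and lsc, with a domain that meets $\interior\X$. If $\Psi\ge F$ on $\X$, then $\Psi$ has a unique minimizer $z$. It lies in $\interior\X$, and
\[
\Psi(z)+\alpha D_h(u,z)\le\Psi(u)\qquad\text{for all }u\in\X.
\]
\end{lemma}

\begin{proof}
The level sets of $F$ in $\X$ are bounded, because its solution set is nonempty and compact. So $\Psi$ has a minimizer $z$, and $0\in\partial\psi(z)+\alpha\partial h(z)$ by \cite[Th.~23.8]{Rock}. A Legendre function has no subgradient on the boundary of its domain \cite[Th.~26.1]{Rock}. Hence $z\in\interior\X$ and $-\alpha\nabla h(z)\in\partial\psi(z)$. This is the claimed inequality, which also gives uniqueness.
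\end{proof}

\begin{theorem}[Rate]\label{th:upper}
Let Assumption~\ref{asm} hold. On every schedule, Algorithm~\ref{alg} is well defined and, for every solution $x^\star$,
\[
F(\hat x)-F(x^\star)\le\frac{LD_h(x^\star,x^0)}{N}+\eta .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:major} and induction, Lemma~\ref{lem:three} applies to every $\Psi_k$ and $\Phi_k$. Set $E=F(\hat x)-F(x^\star)-\eta$ and $r_k=LD_h(x^\star,x^k)$. All models majorize $F$, so
\[
F(\hat x)\le\Phi_k(x^k)\le\Psi_k(x^k)+\eta/M .
\]
Combining this with Lemma~\ref{lem:three} for $\Psi_k$ and with \eqref{eq:major} at $x^\star$, we get
\[
ME+(M-1)r_k\le\sum_{j\ne i(k)}r_{\ell_j(S_k)} .
\]
By \eqref{eq:clock} and induction, $r_k\le r_0-\nu_kE$ for all $k$. Finally, $F(\hat x)\le\Phi_{K+1}(x^\star)$ gives
\[
E\le\frac1M\sum_jr_{\ell_j(\{1,\dots,K\})}\le r_0-(N-1)E.\qedhere
\]
\end{proof}

\subsection{Finite precision}

The next lemma turns Algorithm~\ref{alg} into a $b$-bit protocol, so that our upper and lower bounds hold in the same model.

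\begin{lemma}[Rounding]\label{lem:round}
On entropic problems, for any $\delta\in(0,\frac12]$, the tolerance $\eta=3L\delta$ is achieved with answers of $n\lceil\log_2(2+\delta^{-1}\log(n/\delta))\rceil$ bits.
\end{lemma}

\begin{proof}
On $\Delta$, any function $Lh+A$ with $A$ affine can be written $H_y(x)=L\sum_jx_j\log(x_j/y_j)$ for a positive vector $y$. Let $y$ and $y^0$ correspond to the exact tangents $A_i^k$ and $A_i^0$, and set $\tilde y=(1-\delta)y+\delta y^0$.

We check that $f_i\le H_{\tilde y}$ on $\Delta$. Split $x\in\Delta$ coordinatewise as $x'=(1-\delta)xy/\tilde y$ and $x''=\delta xy^0/\tilde y$, with total masses $t$ and $1-t$. By convexity of $f_i$,
\begin{align*}
f_i(x)&\le tH_y(x'/t)+(1-t)H_{y^0}(x''/(1-t))\\
&=H_{\tilde y}(x)+L\Big(t\log\frac{1-\delta}t+(1-t)\log\frac\delta{1-t}\Big)\le H_{\tilde y}(x).
\end{align*}
At a vertex $e_j$ of $\Delta$, this gives $H_{\tilde y}(e_j)\ge f_i(e_j)\ge H_{y^0}(e_j)-L\log n$. Hence $\log(\tilde y_j/y_j^0)\in[\log\delta,\log n]$. The worker sends these numbers, rounded down to multiples of $\delta$. The resulting function majorizes $f_i$ on $\Delta$, and exceeds $H_y$ by at most $L\delta-L\log(1-\delta)\le3L\delta$.
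\end{proof}

\section{Lower bounds for arbitrary protocols}\label{sec:lower}

The proofs have two parts. We first reduce communication lower bounds to inequalities between a few random variables, in which protocols and the dimension no longer appear. We then solve these inequalities in two ways. By scaling, we take $L=1$ in all proofs of this section.

\subsection{From certificates to hard problems}

In the next definition, $X$ stands for one coordinate of an approximate solution, multiplied by $n$. It depends on independent \emph{shares}, of which job $k$ may know those indexed by $P_k$.

\begin{definition}[Certificate]
A \emph{certificate of value $\kappa$ and size $\Gamma\ge e$} for a schedule consists of:
\begin{itemize}
\item independent finitely-valued random variables $\omega=(\omega_t)_{t\in\I}$, where the finite set $\I$ contains a public index $0$ and a hidden index $\star$;
\item sets $P_k$ with $0\in P_k\subseteq\I\setminus\{\star\}$, and $P_l\subseteq P_k$ whenever $l\in S_k$;
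\item functions $X,\lambda_1,\dots,\lambda_M$ of $\omega$, and a function $c$ of $\omega_0$, with
\[
0\le X\le\Gamma,\quad \E X=1,\quad|\lambda_i|\le\log\Gamma,\quad0\le c\le\log\Gamma,\quad cX=0.
\]
\end{itemize}
Write $X_P=\E[X\mid\omega_P]$, and let $\mathcal P_i$ be the chain formed by $\emptyset$, the sets $P_k$ with $i(k)=i$, and $\I$. We require
\begin{align}
\E\big[X_P\,e^{\lambda_i}\big]&\le1\qquad\text{for all $i$ and all }P\in\mathcal P_i,\tag{C1}\label{C1}\\
\E\big[\phi\mid\omega_{\I\setminus\{\star\}}\big]&\ge\kappa,\qquad\text{where }\phi=c+\frac1M\sum_i\lambda_i.\tag{C2}\label{C2}
\end{align}
\end{definition}

Given a certificate and an integer $W\ge2$, we build a random problem. Let $\xi=(\xi_t)_{t\in\I}$ consist of $n$ independent copies of $\omega$, one for each coordinate. Functions of $\omega$ are applied to $\xi$ coordinatewise, and give vectors of $\R^n$.

Fix a worker $i$ with jobs $k_1<\dots<k_m$. Set $P^0=\emptyset$, $P^r=P_{k_r}$ for $1\le r\le m$, and $P^{m+1}=\I$. Independently for each worker, do the following.
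\begin{enumerate}
\item Take the $W$-ary tree of depth $m+1$. Label each vertex of depth $r\ge1$ with an independent copy of $\xi_{P^r\setminus P^{r-1}}$.
\item Draw a uniform path $\theta_i\in\{1,\dots,W\}^{m+1}$ from the root to a leaf. Overwrite its labels with the true values $\xi_{P^r\setminus P^{r-1}}$.
\item For a vertex $v$ of depth $r$, let $\xi^v$ collect the labels from the root to $v$, and set $y^v=X_{P^r}(\xi^v)/n$. Let $C_i$ be the convex hull of all the $y^v$.
\end{enumerate}
The problem is
\begin{equation}\label{eq:hard}
f_i(x)=\min_{y\in C_i}\KL(x,y),\qquad g(x)=\langle c(\xi_0),x\rangle+\iota_\Delta(x),
\end{equation}
where $\iota_\Delta$ is the indicator of $\Delta$. Note that $f_i$ is determined by the labelled tree, without reference to $\theta_i$. Every $C_i$ contains the root vector $x^0$ and the true leaf vector $X(\xi)/n$.

\begin{lemma}[Admissibility]\label{lem:adm}
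Problem \eqref{eq:hard} is entropic with $L=1$. Moreover, $f_i(x^0)=0$ and $\nabla f_i(x^0)=0$.
\end{lemma}

\begin{proof}
The function $f_i$ is finite because $x^0\in C_i$. It is convex and lsc because $\KL$ is jointly so and $C_i$ is convex and compact. On the open orthant,
\[
h(x)-f_i(x)=\sup_{y\in C_i,\ y>0}\ \langle\one+\log y,x\rangle-\langle\one,y\rangle
\]
is convex. Two convex functions with a differentiable sum are differentiable, since their subdifferentials add up to a singleton. The solution set is nonempty and compact because $F$ is finite and lsc on $\Delta$. Finally, $f_i\ge0=f_i(x^0)$, so $\nabla f_i(x^0)=0$.
\end{proof}

The public data therefore depend on the random problem only through $\xi_0$.

\subsection{The hidden share stays hidden}

During its $r$-th job, a worker may know its true path down to depth $r$, but not which of the $W$ children comes next. If $W$ is much larger than $b$, its answer carries almost no information about that child. The next lemma makes this precise.

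\begin{lemma}[Information]\label{lem:info}
Let $\rho\in(0,\frac12]$ and $W\ge3Kb/\rho^5$. Run a deterministic $b$-bit protocol on \eqref{eq:hard}, and let $\PP$ be the law of $(\xi,\theta,Y)$. There is a law $\QQ$, at total variation distance at most $3K\rho$ from $\PP$, under which $\xi$ has the same distribution and $\xi_\star$ is independent of $(\xi_{\I\setminus\{\star\}},Y)$.
\end{lemma}

\begin{proof}
We extend the maps of the protocol arbitrarily to all inputs.

\emph{Step 1: definition of $\QQ$.} Fix a value of $(\xi,\theta,Y)$. Let $\mu_i^r$ be the product law on the labellings of tree $i$ obtained by overwriting only the first $r$ labels of the path $\theta_i$.

Let $k$ be the $r$-th job of worker $i$. Let $\T_k$ be the set of labellings for which this worker answers $Y_l$ in each of its jobs $l\le k$, when given $\xi_0$ and $Y_{S_l}$. Let $\T_{k^-}$ be the set of all labellings if $r=1$. Define
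\[
q_k=\frac{\mu_i^r(\T_k)}{\mu_i^r(\T_{k^-})},\qquad
\chi_k=\frac{\mu_i^{r+1}(\T_k)}{\mu_i^r(\T_k)},
\]
with $q_k=2^{-b}$, respectively $\chi_k=1$, if the denominator vanishes. As $Y_k$ varies, the sets $\T_k$ partition $\T_{k^-}$. So $q_k$ is a probability mass function in $Y_k$, given $\xi$, $\theta$ and the earlier answers. We may thus set
\[
\QQ(\xi,\theta,Y)=\PP(\xi,\theta)\prod_kq_k .
\]
Under $\PP$, the trees are independent given $(\xi,\theta)$. The answers are $Y$ exactly when each tree lies in all the sets $\T_k$ of its worker. Telescoping along each worker gives, when no denominator vanishes,
\begin{equation}\label{eq:ratio}
\PP(\xi,\theta,Y)=\QQ(\xi,\theta,Y)\prod_k\chi_k .
\end{equation}

\emph{Step 2: independence under $\QQ$.} Attach the letter $\theta_{i,r}$ to the $r$-th job of worker $i$. Let $\mathcal G_k$ consist of $\xi_{P_k}$ and of the letters and answers of the jobs in $\bar S_k$. For $l\in\bar S_k$, we have $P_l\subseteq P_k$ and $\bar S_l\subseteq\bar S_k$, so $q_l$ is a function of $\mathcal G_k$. Summing out the other answers, from last to first, leaves $\PP(\xi,\theta)\prod_{l\in\bar S_k}q_l$. Hence, given $\mathcal G_k$, the remaining shares and letters keep their original product law. Likewise, no $q_l$ involves $\xi_\star$, which gives the independence in the statement.

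\emph{Step 3: $\chi_k$ is close to one.} Condition on $\mathcal G_k$, write $\mu=\mu_i^r$, and assume that $\mu(\T_k)>0$. Let $Z_1,\dots,Z_W$ be the labels of the children of the path vertex of depth $r$. Under $\mu$ they are independent, with a common law $\pi$. Let $\pi_w$ be the law of $Z_w$ under $\mu(\cdot\mid\T_k)$.

The law $\mu_i^{r+1}$ is $\mu$ conditioned on $Z_w=z$, where $w=\theta_{i,r+1}$ and $z=\xi_{P^{r+1}\setminus P^r}$. By Bayes' rule, $\chi_k=\pi_w(z)/\pi(z)$. By Step 2, $w$ is uniform and $z$ is independent of it with law $\pi$. Therefore
\begin{equation}\label{eq:pinsker}
\E_\QQ\big[|\chi_k-1|\bigm|\mathcal G_k\big]=\frac1W\sum_w\|\pi_w-\pi\|_1
\le\sqrt{\frac2W\sum_w\KL(\pi_w,\pi)}\le\sqrt{\frac2W\log\frac1{\mu(\T_k)}} .
\end{equation}
The first inequality combines those of Pinsker and Cauchy--Schwarz. The second uses the superadditivity of relative entropy with respect to a product law, and $\KL(\mu(\cdot\mid\T_k),\mu)=-\log\mu(\T_k)$.

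\emph{Step 4: conclusion.} Let $\epsilon=\rho2^{-b-1}$. Call job $k$ \emph{bad} if $q_k<2\epsilon$, or if both $\mu_i^r(\T_k)\ge\epsilon^K$ and $\chi_k<1-\rho$. Under $\QQ$, the first event has probability at most $2^b\cdot2\epsilon=\rho$. Our choice of $W$ gives $2K\log(1/\epsilon)/W\le\rho^4$. So the second event has probability at most $\rho$, by \eqref{eq:pinsker} and Markov's inequality.

Suppose that no job is bad. Along the jobs of a worker, $\mu_i^1(\T_{k_1})=q_{k_1}$ and
\[
\mu_i^{r+1}(\T_{k_{r+1}})=q_{k_{r+1}}\,\chi_{k_r}\,\mu_i^r(\T_{k_r}).
\]
By induction, no denominator vanishes, $\mu_i^r(\T_{k_r})\ge\epsilon^r$, and $\chi_{k_r}\ge1-\rho\ge\frac12$. Then \eqref{eq:ratio} gives $\PP\ge(1-K\rho)\QQ$ at this point. Summing over all points, $\sum(\QQ-\PP)_+\le2K\rho+K\rho$.
\end{proof}

\begin{proposition}[Reduction]\label{prop:lift}
There is a universal constant $C_0$ with the following property. If a schedule has a certificate of value $\kappa$ and size $\Gamma$, if $\delta\in(0,\frac12]$, and if
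\begin{equation}\label{eq:dim}
n\ge C_0\,\Gamma^4\delta^{-2}K\log(KMb\Gamma/\delta),
\end{equation}
then $\Err(n,b,\log\Gamma+2)\ge L(\kappa-5\delta)$.
\end{proposition}

\begin{proof}
Take $\rho=\delta/(3K\Gamma)$ and $W=\lceil3Kb/\rho^5\rceil$. Let $y^\star=X(\xi)/n$ and $m^\star=\langle\one,y^\star\rangle$. Let $G$ be the event that $|m^\star-1|\le\delta$ and
\begin{equation}\label{eq:good}
\big\langle y^v,e^{\lambda_i(\xi)}-\one\big\rangle\le\delta\qquad\text{for all $i$ and all vertices $v$ of tree $i$.}
\end{equation}

\emph{The event $G$ is likely.} Fix $\theta$, and let $r$ be the length of the common prefix of $v$ and $\theta_i$. The labels leading to $v$ beyond depth $r$ are independent of $\xi$, so $\E[y^v\mid\xi,\theta]=X_{P^r}(\xi)/n$. The left side of \eqref{eq:good} is thus an average of $n$ independent variables in $[-\Gamma,\Gamma^2-\Gamma]$. Their mean is $\E[X_{P^r}e^{\lambda_i}]-1$, which is nonpositive by \eqref{C1}. Similarly, $m^\star$ is an average of independent variables in $[0,\Gamma]$ with mean one. Hoeffding's inequality and a union bound give
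\[
\PP(G^c)\le4MW^{K+1}e^{-2n\delta^2/\Gamma^4}\le\delta/\Gamma,
\]
where the last step holds by \eqref{eq:dim} for $C_0$ large enough.

\emph{The problem on $G$.} Since $y^\star$ belongs to every $C_i$ and $cX=0$,
\[
\min F\le F(y^\star/m^\star)\le m^\star-1-\log m^\star\le\delta .
\]
Every $y\in C_i$ satisfies $y\le\Gamma x^0$, and $c\ge0$. So $F(x)\ge\KL(x,x^0)-\log\Gamma-1$ on $\Delta$, and all solutions satisfy $D_h(x^\star,x^0)\le\log\Gamma+2$. Next, the Fenchel--Young inequality reads $\KL(x,y)\ge\langle\lambda,x\rangle-\langle y,e^\lambda-\one\rangle$. As \eqref{eq:good} extends to $C_i$ by linearity, we obtain
\[
F(x)-\min F\ge\langle\phi(\xi),x\rangle-2\delta\qquad\text{for all }x\in\Delta .
\]

\emph{The error of a protocol.} Fix the seed. We may assume that $\hat x\in\Delta$, since $F$ is infinite elsewhere. The output is a function of $(\xi_0,Y)$, so Lemma~\ref{lem:info} and \eqref{C2} give $\E_\QQ\langle\phi(\xi),\hat x\rangle\ge\kappa$. Using $|\phi|\le2\log\Gamma\le\Gamma$, we conclude that
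\[
\E\big[\one_G\,(F(\hat x)-\min F)\big]\ge\kappa-2\Gamma\cdot3K\rho-\Gamma\,\PP(G^c)-2\delta\ge\kappa-5\delta .
\]
Averaging over the seed, some problem in $G$ has expected error at least $\kappa-5\delta$.
\end{proof}

\subsection{Exact complexity}

We can now prove our main result. The certificate gives each job one share, which thins the support of the solution at a rate proportional to the increment $a_k$ of the clock.

\begin{theorem}[Exact complexity]\label{th:exact}
For every schedule there is $R_0$, depending only on $K$ and $M$, such that for all $R\ge R_0$ and $n\ge e^{5R}\log(2b)$,
\[
\Err(n,b,R)\ge L\Big(\frac RN-K-\log R-6\Big).
\]
If moreover $b\ge n\lceil\log_2(2+3\log(3n))\rceil$, then $\Err(n,b,R)\le L(R/N+1)$. Hence, uniformly over this range of $(n,b)$,
\[
\frac{\Err(n,b,R)}{LR}\longrightarrow\frac1N\qquad\text{as }R\to\infty .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:upper} and Lemma~\ref{lem:round} with $\delta=1/3$.

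For the lower bound, take $\I=\{0,1,\dots,K,\star\}$ and $P_k=\{0\}\cup\bar S_k$. Set
\[
B=\frac{R-2-\log R}{N},\qquad a_0=1,\qquad a_\star=\frac{\log R}B,\qquad a(P)=\sum_{t\in P}a_t .
\]
By Lemma~\ref{lem:clock}, $a(P_k)=\nu_k$ and $Ba(\I)=R-2$. Let $\omega_t$ be a Bernoulli variable with parameter $e^{-Ba_t}$, and let $Z=\{t:\omega_t=1\}$. Let $Z_i$ be the largest member of $\mathcal P_i$ contained in $Z$. Define
\[
X=e^{R-2}\,\one_{\{Z=\I\}},\qquad c=B(1-\omega_0),\qquad
\lambda_i=B\big(a(Z)-a(Z_i)\big)-(K+2)\log2 .
\]
For large $R$, the size conditions hold with $\Gamma=e^{R-2}$.

Let us check \eqref{C1}. We have $X_P=e^{Ba(P)}\one_{\{P\subseteq Z\}}$. If $P\in\mathcal P_i$ and $P\subseteq Z$, then $a(P)\le a(Z_i)$. Hence $X_Pe^{\lambda_i}\le2^{-(K+2)}e^{Ba(Z)}$. Each of the $2^{K+2}$ sets $Z'\subseteq\I$ satisfies $\PP(Z=Z')\le e^{-Ba(Z')}$, and \eqref{C1} follows.

For \eqref{C2}, set $\phi'=\phi+(K+2)\log2$, which is nonnegative. We claim that $\phi'\ge B$ when $\omega_\star=0$. If $\omega_0=0$, this holds because $c=B$. If $\omega_0=1$, consider the closed set $S=\{k:\bar S_k\subseteq Z\}$. Then $a(Z_i)=\nu_{\ell_i(S)}$ and $a(Z)\ge N(S)$, so
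\[
a(Z)-\frac1M\sum_ia(Z_i)\ge N(S)-\frac1M\sum_i\nu_{\ell_i(S)}=1 .
\]
This proves the claim. Since $\PP(\omega_\star=1)=1/R$ and $B\le R$, condition \eqref{C2} holds with $\kappa=B-1-(K+2)\log2$.

We apply Proposition~\ref{prop:lift} with $\delta=1/5$. For $R$ large, $n\ge e^{5R}\log(2b)$ implies \eqref{eq:dim}. The error is then at least $\kappa-1\ge R/N-K-\log R-6$.
\end{proof}

The limit $R\to\infty$ reflects the normalization of the simplex. For $m>0$, replace $F$ by $x\mapsto mF(x/m)$ and $x^0$ by $mx^0$. This keeps the kernel and $L$, and multiplies both the error and the Bregman distance by $m$. So for \emph{every} $L,R>0$, the best dimension-free guarantee is exactly $LR/N$. We call this value the \emph{optimal error} of the schedule.

\subsection{Polynomial dimension}

The certificate above has exponential size, because all the shares thin the same support. We now divide the mass into parts, each of which is thinned during a short period only. We first group the jobs into stages from which some workers are absent. Let $H_M=\sum_{m=1}^M1/m$.

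\begin{lemma}[Stages]\label{lem:stages}
The jobs of a centralized schedule can be split into $T\le2K$ ordered stages, possibly empty, so that no job has an element of its past in a later stage. Moreover, there are nonempty sets $U_t$ of workers having no job in stage $t$, with $\sum_tM/|U_t|\le5H_MN$.
\end{lemma}

\begin{proof}
Start with $k=K$, and set $N_{-1}=0$. Let $s_j=s(l)$ if $l$ is the last job of worker $j$ up to $k$, and $s_j=-1$ if there is none. Since $\nu_l\ge N_{s(l)}$, identity \eqref{eq:balance} gives $\sum_j(N_k-N_{s_j})\ge M$. Number the workers so that $s_1\le\dots\le s_M$. Then some $m$ satisfies $N_k-N_{s_m}\ge M/(mH_M)$.

Let $U=\{1,\dots,\lceil m/2\rceil\}$. Split the jobs in $(s_m,k]$ into two stages: first those of the workers in $U$, then the others. A job $l$ of the first stage has $s(l)\le s_m$, so this order respects the pasts. As sets of absent workers we take $U^c$ and $U$, of sizes at least $m/3$ and $m/2$. The two stages thus contribute at most $5M/m\le5H_M(N_k-N_{s_m})$.

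If $s_m\ge1$, repeat with $s_m<k$ in place of $k$, putting the new stages first. The contributions telescope.
\end{proof}

\begin{theorem}[Polynomial dimension]\label{th:poly}
There is a universal constant $C$ such that, for every centralized schedule, all $n\ge(KM)^C$ and all $n^2\le b\le2^{\sqrt n}$,
\[
\frac{L\log n}{8000\,H_M\,N}\ \le\ \Err(n,b,\log n)\ \le\ \frac{2L\log n}N .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:upper}, Lemma~\ref{lem:round} with $\delta=1/n$, and $N\le2K+1$. For the lower bound, set $\Lambda=(\log n)/100$. For $C$ large, $\Lambda\ge\log(4KM)$.

\emph{Step 1: blocks.} Give stage $t$ of Lemma~\ref{lem:stages} the weight $w_t=M/|U_t|\in[1,M]$. Set $w=\sum_tw_t\le2KM$ and $\sigma=\Lambda/w$. Group consecutive stages into blocks, closing a block as soon as its weight reaches $\Lambda$. Leftover stages join the last block, and there is a single block if $w<\Lambda$. For a block $J$ of weight $w_J$, let
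\[
m_J=w_J/w,\qquad\beta_J=\Lambda/w_J,\qquad\text{so that }m_J\beta_J=\sigma .
\]
If there are several blocks, then all $\beta_J\le1$. In any case, each block has weight less than $2\Lambda$ after removing one suitable stage.

Let $J^+=J\cup\{\max J+1\}$. Set $w_{J,t}=w_t$ for $t\in J$, and $w_{J,t}=1$ for the added index. The numbers $\bar p_{J,t}=e^{-\beta_Jw_{J,t}}/(4w_{J,t})$ satisfy
\begin{equation}\label{eq:leak}
\bar p_{J,t}\le\frac14,\qquad\bar p_{J,t}\big(e^{\beta_Jw_{J,t}}-1\big)\le\frac{\beta_J}4 .
\end{equation}
Set $p_{J,t}=\bar p_{J,t}$, except that $p_{J,t}=\frac12m_J\bar p_{J,t}$ for $t=\min J$. Finally, let $p_0=\frac12e^{-\Lambda}$.

\emph{Step 2: the certificate.} Take a random block $\mathbf J$ with law $(m_J)$, and Bernoulli variables $\zeta_0$, $\zeta_{J,t}$ and $\omega_\star$ with parameters $p_0$, $p_{J,t}$ and $\frac12$, all independent. The shares are $\omega_0=(\mathbf J,\zeta_0)$, then $\omega_t=(\zeta_{J,t})_{J:\,t\in J^+}$ for $1\le t\le T+1$, and $\omega_\star$. A job $k$ of stage $r$ gets $P_k=\{0,\dots,r\}$. Set
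\[
X=2\omega_\star\,\frac{\zeta_0}{p_0}\prod_{t\in\mathbf J^+}\frac{\zeta_{\mathbf J,t}}{p_{\mathbf J,t}},\qquad c=(1-\zeta_0)\log\frac1{p_0}.
\]
Let $\mathbf t$ be the last index of the initial run of ones in $(\zeta_{\mathbf J,t})_{t\in\mathbf J^+}$, with $\mathbf t=0$ if this run is empty. Define
\[
\psi_i=\begin{cases}\beta_{\mathbf J}\big(w_{\mathbf t}\one_{\{i\in U_{\mathbf t}\}}-1\big)&\text{if }\mathbf t\in\mathbf J,\\0&\text{otherwise,}\end{cases}
\qquad\lambda_i=\psi_i+\frac\sigma4(1-\omega_\star)-c .
\]
Since $\sum_i\psi_i=0$, condition \eqref{C2} holds with $\kappa=\sigma/8$.

\emph{Step 3: condition \eqref{C1}.} For $P=\I$, it holds because $\lambda_i=0$ wherever $X>0$.

For $P=\emptyset$, we use \eqref{eq:leak} and $\PP(\mathbf t=t\mid\mathbf J=J)\le\frac12m_J4^{-(t-\min J)}\bar p_{J,t}$ for $t\in J^+$. They give
\begin{equation}\label{eq:later}
\E\big[e^{\psi_i}\mid\mathbf J=J\big]\le1+\frac{m_J}2\cdot\frac{\beta_J}3=1+\frac\sigma6 .
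\end{equation}
Since $\E e^{-c}\le2p_0$ and $\sigma\le\Lambda$, independence yields $\E e^{\lambda_i}\le(1+\sigma/6)e^{\sigma/4}e^{-\Lambda}\le1$.

Now let $P=\{0,\dots,r\}$, where worker $i$ has a job in stage $r$, so that $i\notin U_r$. Let $\E_r$ be the expectation under the density $X_P$. This density forces $\zeta_0=1$ and $\zeta_{\mathbf J,t}=1$ for $t\le r$, and changes nothing else. It therefore suffices to show that $\E_re^{\psi_i}\le e^{-\sigma/4}$.

If $\mathbf J$ ends before $r$, then $\psi_i=0$. If it starts after $r$, then \eqref{eq:later} still holds. If $\mathbf J$ is the block $J$ containing $r$, then $\mathbf t\ge r$. In that case $\psi_i=-\beta_J$ when $\mathbf t=r$, and $\psi_i\le\beta_J(w_{J,t}-1)$ when $\mathbf t=t>r$. The latter event has conditional probability at most $4^{-(t-r-1)}\bar p_{J,t}$. By \eqref{eq:leak},
\[
\E_r\big[e^{\psi_i}\mid\mathbf J=J\big]\le e^{-\beta_J}(1+\beta_J/3)\le e^{-2\beta_J/3}.
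\]
With a single block, $\beta_J=\sigma$ and we are done. With several blocks, $\beta_J\le1$ gives $e^{-2\beta_J/3}\le1-0.48\beta_J$. Hence $\E_re^{\psi_i}\le1-0.48\sigma+\sigma/6\le e^{-\sigma/4}$.

\emph{Step 4: size.} For every block $J$, we have $\log(2/p_0)\le2\Lambda$, $\log(2/m_J)\le\Lambda$ and $\sum_{t\in J^+}\beta_Jw_{J,t}\le2\Lambda$. Since $\log(4x)\le\frac32x$ for $x\ge1$, we also have
\[
\sum_{t\in J^+}\log(4w_{J,t})\le3\Lambda+\log(4M)+\log4\le5\Lambda .
\]
Hence $X\le\Gamma:=e^{10\Lambda}$. Moreover, $c$ and $|\lambda_i|$ are at most $4\Lambda$.

Take $\delta=\min\{\kappa/10,1/2\}$, so that $1/\delta\le40e^\Lambda$. The right side of \eqref{eq:dim} is $O(e^{43\Lambda}\sqrt n)=O(n^{0.93})$, so \eqref{eq:dim} holds for $C$ large. By Proposition~\ref{prop:lift}, the error is at least $\kappa/2=\Lambda/(16w)$, and $w\le5H_MN$ by Lemma~\ref{lem:stages}.
\end{proof}

\section{Illustrations}\label{sec:illu}

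\subsection{Gradient steps are almost optimal}

Consider a centralized schedule. For $k\ge0$, let $\bar x^k$ minimize $g+Lh+\frac1M\sum_jA_j^{\ell_j(\{1,\dots,k\})}$. Replace the local minimization of Algorithm~\ref{alg} by $x^k=\bar x^{s(k)}$, with exact answers. For $s(k)=k^-$, this is the algorithm of \cite{CIMR} with stepsize $1/L$, initialized with the gradients at $x^0$.

\begin{corollary}[Near-optimality]
Under Assumption~\ref{asm}, on every centralized schedule and for every solution $x^\star$,
\[
\min_{0\le k\le K}F(\bar x^k)-F(x^\star)\le\Big(1+\frac3{\sqrt M}\Big)\frac{LD_h(x^\star,x^0)}N .
\]
\end{corollary}

\begin{proof}
Fix $k$. Let $\mathcal L$ contain the last job up to $k$ of each worker that has one, and let $\Sigma=\sum_{l\in\mathcal L}a_l$. For $l\in\mathcal L$, Lemma~\ref{lem:clock} gives $\sum_{l'\in\mathcal L,\,l'>l}a_{l'}\le N_k-\nu_l$. With $a_l\le2$ and \eqref{eq:balance}, we get
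\[
\Sigma^2\le\sum_{l\in\mathcal L}a_l\big(a_l+2(N_k-\nu_l)\big)\le2\Sigma+4M .
\]
Thus $\Sigma\le3\sqrt M$. Set $\alpha=1+3/\sqrt M$. Since $\nu_l=N_{s(l)}+a_l$, we obtain
\[
N_k\le\alpha+\frac1M\sum_{l\in\mathcal L}N_{s(l)} .
\]
Let $E\ge0$ be the left side of the statement. Lemma~\ref{lem:three} and \eqref{eq:major} give
\[
E+LD_h(x^\star,\bar x^k)\le\frac LM\sum_{l\in\mathcal L}D_h(x^\star,\bar x^{s(l)})+L\,\frac{M-|\mathcal L|}M\,D_h(x^\star,x^0).
\]
By induction, $LD_h(x^\star,\bar x^k)\le LD_h(x^\star,x^0)-EN_k/\alpha$ for all $k$. We conclude with $k=K$.
\end{proof}

\subsection{Some clocks}

\begin{example}[Synchronous rounds]
If all workers answer together, the jobs of round $r$ have level $rM/(M-1)$. The optimal error after $T$ rounds is therefore
\[
\frac{LR}{1+TM/(M-1)} .
\]
With the same exchanges, the Bregman proximal-gradient method guarantees $LR/(1+T)$. Unlimited local work, randomization and long messages together gain less than a factor $M/(M-1)$.\hfill$\blacktriangleleft$
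\end{example}

\begin{example}[Networks]\label{ex:net}
Suppose that information takes $d_{ji}$ ticks to travel from worker $j$ to worker $i$. Here $d$ is integer-valued, vanishes exactly on the diagonal, and satisfies the triangle inequality. Every worker runs a job at each tick $0,\dots,T$. A protocol that decides adaptively when to communicate is a special case, with blank answers.

Let $\nu_i(t)$ be the level of worker $i$ at tick $t$, with $\nu_i(t)=0$ for $t<0$. For $t\ge0$, recursion \eqref{eq:clock} reads
\[
\nu_i(t)=1+\frac1M\sum_j\nu_j(t-d_{ji}).
\]
Set $\bar d_i=\frac1M\sum_jd_{ji}$ and $\bar d=\frac1M\sum_i\bar d_i$. The function $(t-\bar d_i)/\bar d$ solves the same recursion. The difference between the two solutions lies in $[0,2d_{\max}/\bar d]$ for $-d_{\max}\le t<0$, and is an average of its earlier values for $t\ge0$. Hence
\[
\frac T{\bar d}\le N\le\frac{T+2d_{\max}}{\bar d}.
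\]
The optimal error is thus asymptotic to $\bar dLR/T$.\hfill$\blacktriangleleft$
\end{example}

\begin{example}[The value of asynchrony]
Suppose that worker $j$ answers a central machine in $\tau_j$ ticks, and let $\bar\tau$ be the mean of the $\tau_j$. Example~\ref{ex:net}, with $d_{ji}=\tau_j$ for $i\ne j$, covers every way of querying the workers up to time $T$. Its clock is at most $2(T+2\tau_{\max})/\bar\tau$.

Conversely, relaunch each worker when it answers, once all the answers of that tick are received. A job has a level at least equal to the clock at its launch. At tick $t$, either the last answered job of worker $j$ was launched after $t-2\tau_j$, or there is none and $t<\tau_j$. By \eqref{eq:clock} and induction, the clock at tick $t$ is at least $t/(2\bar\tau)$.

For $T\ge\tau_{\max}$, the optimal error is therefore of order $\bar\tau LR/T$, against $\tau_{\max}LR/T$ for synchronous rounds. Up to a universal constant, asynchrony gains the factor $\tau_{\max}/\bar\tau$.\hfill$\blacktriangleleft$
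\end{example}

\section{Conclusions, perspectives}

We have shown that a single number, the clock of the schedule, determines the accuracy that communication can guarantee in relatively smooth convex optimization. Aggregating delayed Bregman majorants attains this accuracy exactly when workers solve their local problems, and almost exactly with gradient steps when workers are numerous.

Two questions remain. We do not know whether the factor $H_M$ in Theorem~\ref{th:poly} can be removed. Also, our hard functions are divergences to polytopes with very many vertices. The lower bounds thus concern the full relatively smooth class, and explicit losses such as $\KL(A_ix,b_i)$ might admit faster protocols.

\end{document}
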